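# Does the Empirical Free Entropy Unmix? Slow Rates, a Phase Transition & Breakdown in Free Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy-based free component analysis (FCA) unmixes $N\times N$ matrices by minimizing a sum of empirical free entropies. Its recovery guarantee concerns the limiting objective at $N=\infty$. We study the minimizer of the empirical objective and show that it is governed by eigenvalue spacings, which the limit does not record. For a real symmetric source with well-spaced eigenvalues, mixed with a Gaussian matrix, the error is of exact order $N^{-1/2}$, where kurtosis-based FCA achieves $N^{-1}$. For complex Hermitian sources with quantile spectra, the exponent jumps from $1/2$ to $1$ as the free Fisher information crosses $2$. Adding any fixed amount of noise to the source restores the exponent $1$. Finally, for noisy sources, exact minimization is consistent if and only if there are at most two real or three complex sources. With one more source, the global minimizers fill the whole orthogonal group.

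## 1. Introduction

Free component analysis (Wu and Nadakuditi, 2019) is a method for recovering matrices $X_1,\dots,X_s$ from mixtures $Z_i=\sum_jA_{ij}X_j$, where $A$ is an unknown invertible real matrix. In the self-adjoint setting, its entropy version centers and whitens the mixtures to obtain $Y=(Y_1,\dots,Y_s)$, and then solves

$$
\min_{W\in O(s)}\ \sum_{i=1}^s\widehat\chi\big([W^TY]_i\big),\qquad
\widehat\chi(X)=\frac1{N(N-1)}\sum_{j\ne k}\log|\lambda_j(X)-\lambda_k(X)|. \tag{1}
$$

### 1.1 Known result: free entropy unmixes free random variables

For a variable $x$ with law $\mu$, put $\chi(x)=\iint\log|a-a'|\,d\mu(a)\,d\mu(a')$. Wu and Nadakuditi prove the following.

> **(WN)** Let $x_1,\dots,x_s$ be free and centered, with unit variances and finite free entropies, and let at most one be semicircular. Then the minimizers over $O\in O(s)$ of $\sum_i\chi([O^Tx]_i)$ are exactly the signed permutation matrices.

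For finite matrices they give simulations. These suggest an error of order $N^{-1}$, and they favor entropy over kurtosis.

### 1.2 Our question: what does the empirical objective recover?

Differential entropy cannot be evaluated on a sample without some smoothing. Free entropy seems to need none, since (1) just deletes the diagonal of a double sum. Is the minimizer of (1) consistent, and does it converge at rate $N^{-1}$?

### 1.3 Our main finding: both properties can fail

Table 1 gives the answers. Here $\Phi$ is the free Fisher information of the first source. In every row, the limiting variables satisfy the hypotheses of (WN).

**Table 1.** The error of entropy-based FCA.

| Sources | Real symmetric | Complex Hermitian |
|---|---|---|
| A quantile spectrum and a Gaussian matrix (Corollary 2) | $\asymp N^{-1/2}$ | $\asymp N^{-1/2}$ if $\Phi<2$; $N^{-1+o(1)}$ if $\Phi>2$ |
| The same, with noise in the first source (Theorem 3) | $N^{-1+o(1)}$ | $N^{-1+o(1)}$ |
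| $s$ noisy sources (Theorem 4) | consistent iff $s\le2$ | consistent iff $s\le3$ |

### 1.4 Insight: a little mixing lowers the empirical free entropy

Let $\beta=1$ in the real case and $\beta=2$ in the complex case. Let $D$ have unit variance and distinct eigenvalues $d_k$, and put

$$J_N=\frac4{N^3}\sum_{j\neq k}\frac1{(d_j-d_k)^2}.$$

Adding a small Gaussian matrix $uG$ has two effects. Repulsion spreads the eigenvalues, which raises $\widehat\chi$. Random displacement makes the gaps uneven, which lowers it. Second-order perturbation theory gives

$$
\mathbb E\,\frac{d^2}{du^2}\Big|_{u=0}\widehat\chi\Big(\frac{D+uG}{\sqrt{1+u^2}}\Big)=\frac N{N-1}\Big(1-\frac1\beta\Big)J_N-1 .
$$

For real matrices the two effects cancel, and the mean curvature is $-1$ for every such $D$. The limiting objective has curvature $\Phi-1>0$. We prove that, for a well-spaced spectrum, the wrong sign persists until eigenvalues move by a fixed fraction of their spacing. This happens at $u\asymp N^{-1/2}$.

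The last row of Table 1 has a different cause. One repeated eigenvalue makes $\widehat\chi=-\infty$, and with enough sources this occurs near every direction.

### 1.5 Discussion: what was known before?

We know of no earlier consistency or rate theorem for (1). Its ingredients have been studied separately.

Voiculescu (1993, 1998) introduced free entropy and free Fisher information. Garza-Vargas, Srivastava and Stier (2026) study the log-discriminant and $J_N$, up to normalization, as finite free entropy and Fisher information. Their heat flow has repulsion but no random displacement. Chafaï, Dadoun and Youssef (2022) study the logarithmic energy of mean spectral distributions.

The cancellation at $\beta=1$ is familiar from non-collision proofs for Dyson Brownian motion (Rogers and Shi, 1993). Johansson (2004) studied the complex motion started from a lattice. Our identity (15) is an analog of the relation between information and estimation error of Guo, Shamai and Verdú (2005).

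Repeated eigenvalues have codimension $\beta+1$ (von Neumann and Wigner, 1929). Breiding, Kozhasov and Lerario (2018) compute their expected number in centered Gaussian families. Shapiro (2026) uses the logarithmic energy to study crossings at complex parameters. Theorem 4 needs a real crossing near a prescribed direction, with high probability and under arbitrary bounded deformations.

### 1.6 Organization

Section 2 states the results, Section 3 gives examples, and Section 4 lists open problems. Appendix A develops eigenvalue estimates, Appendix B analyzes the objective, and Appendix C proves the main results.

## 2. Main result: the error of entropy-based FCA

### 2.1 Setup and assumptions

Matrices are real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$), and $\operatorname{tr}=N^{-1}\operatorname{Tr}$. The letters $G,G',G_i$ denote independent matrices with density proportional to $e^{-\beta N\operatorname{Tr}G^2/4}$.

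Write $X(w)=\sum_iw_iX_i$ and $c_{ij}=\operatorname{tr}X_iX_j-\operatorname{tr}X_i\operatorname{tr}X_j$, and let $\mathbf C=(c_{ij})$. The whitened data are an orthogonal transform of $\mathbf C^{-1/2}$ applied to the centered sources. So (1) is equivalent to minimizing

$$L(O)=\sum_i\widehat\chi\big(X(\mathbf C^{-1/2}o_i)\big),\qquad O=[o_1,\dots,o_s]\in O(s).$$

If $\widehat A$ is the resulting estimate, the vectors $\mathbf C^{-1/2}o_i$ are the rows of $\widehat A^{-1}A$. We use the error of Wu and Nadakuditi,

$$\mathcal E=\inf_{\Pi,\Delta}\|\Pi\Delta\widehat A^{-1}A-I\|_F,$$

where $\Pi$ is a permutation matrix and $\Delta$ is invertible and diagonal.

Bounds on $\mathcal E$ apply to all global minimizers simultaneously. *Consistent* means $\mathcal E\to0$ in probability. *With high probability* (whp) means with probability tending to one. We write $\mathcal E=N^{-1+o(1)}$ if $N^{-1-\epsilon}\le\mathcal E\le N^{-1+\epsilon}$ whp for every $\epsilon>0$.

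For compactly supported $\mu$, the free Fisher information is

$$
\Phi(\mu)=\sup_{f\in C_c^\infty}\Phi_f(\mu),\qquad
\Phi_f(\mu)=2\iint\frac{f(a)-f(a')}{a-a'}\,d\mu(a)\,d\mu(a')-\int f^2d\mu .
$$

We use two standard facts (Voiculescu, 1998; Mingo and Speicher, 2017, Chapter 8). If $\mu$ has a density $\rho\in L^3$, then $\Phi(\mu)=\frac{4\pi^2}3\int\rho^3$. If $\mu$ has variance one and is not semicircular, then $\Phi(\mu)>1$.

A *signal* is a deterministic sequence $D=D_N$ with $\|D\|\le R$, $\operatorname{tr}D=0$ and $\operatorname{tr}D^2=1$, whose spectral distribution converges to a non-semicircular law $\mu$. A sequence of matrices is *separated* if its ordered eigenvalues satisfy $d_{k+1}-d_k\ge\kappa/N$ for a fixed $\kappa>0$.

### 2.2 Unmixing a separated signal from Gaussian noise

**Theorem 1 (Slow and fast rates).** *Let $X_1=D$ be a separated signal and let $X_2=G$.*

*(a) Suppose that $\beta=1$, or that $\beta=2$ and $\limsup J_N<2$. Then there are constants $c,C>0$ such that whp*

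$$cN^{-1/2}\le\mathcal E\le CN^{-1/2}.$$

*(b) Suppose that $\beta=2$ and $\Phi(\mu)>2$. Then $\mathcal E=N^{-1+o(1)}$.*

**Corollary 2 (Phase transition).** *Let $\mu$ be a non-semicircular law with mean zero, variance one, compact support and bounded density. Let $D$ be the standardization of a matrix whose eigenvalues are the $(k-\frac12)/N$ quantiles of $\mu$, and let $(X_1,X_2)=(D,G)$.*

*In the real case, $\mathcal E\asymp N^{-1/2}$ whp. In the complex case, $\mathcal E\asymp N^{-1/2}$ whp if $\Phi(\mu)<2$, and $\mathcal E=N^{-1+o(1)}$ if $\Phi(\mu)>2$.*

**Remark.** This is the self-adjoint version of the design with which Wu and Nadakuditi measure convergence rates. Their experiment is rectangular, and its singular value profile $(x-1)^4$ is not separated. It is therefore outside our hypotheses, and there is no conflict with their plots.

### 2.3 Unmixing a noisy signal

**Theorem 3 (Noise restores the fast rate).** *Let $D$ be any signal and fix $0<\sigma<1$. Let $X_1=\sqrt{1-\sigma^2}\,D+\sigma G'$ and $X_2=G$. Then $\mathcal E=N^{-1+o(1)}$ for both values of $\beta$.*

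**Remark.** The limiting law of this $X_1$ is an admissible $\mu$ in Corollary 2. So two real models with the same limiting joint distribution have different exponents. No functional of the free limit determines the rate.

### 2.4 Unmixing several sources

Let $\widehat\chi_\eta$ and $\chi_\eta$ be defined with $\log\max(|\cdot|,\eta)$ in place of $\log|\cdot|$.

**Theorem 4 (The critical number of sources).** *Fix $s\ge2$ and $0<\sigma<1$, and let $X_i=D_i+\sigma G_i$. Assume that the $D_i$ are deterministic and uniformly bounded in norm. Assume also that they converge jointly to free centered variables of variance $1-\sigma^2$, at most one of them semicircular.*

*(a) If $s\le\beta+1$, then (1) is consistent.*

*(b) If $s\ge\beta+2$, then whp the minimum in (1) is $-\infty$. The set of global minimizers converges in probability to all of $O(s)$ in Hausdorff distance.*

*(c) For every $s$, replacing $\widehat\chi$ by $\widehat\chi_{\eta_N}$ gives a consistent estimator whenever $e^{-\sqrt N}\le\eta_N\to0$.*

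**Remark.** By (c), the breakdown in (b) concerns exact minimization and is removed by a very small floor on the gaps. The slow rate in Theorem 1 comes instead from the mean of the objective.

## 3. Examples

**Equally spaced eigenvalues.** The standardized uniform law has $\Phi=\pi^2/9<2$. The error is therefore of order $N^{-1/2}$ in both symmetry classes.

**Marchenko–Pastur quantiles.** For ratio $c\in(0,1)$, this law has variance $c$ and conjugate variable $c^{-1}(1-(1-c)/x)$. After standardization, $\Phi=1/(1-c)$. The complex problem is slow for $c<1/2$ and fast for $c>1/2$. The real problem is always slow.

**Comparison with kurtosis.** In Theorem 1, suppose that $\mu$ has nonzero free kurtosis, as it does in both examples. The mixed moments of $(D,G)$ of order at most four are within $O_P(1/N)$ of those of $D$ and a free semicircular element. So the kurtosis maximizer is consistent, and a rotation by a small angle $u$ changes its objective by at most $-cu^2+O_P(|u|/N+N^{-2})$. Its error is thus $O_P(1/N)$. In case (a), kurtosis beats entropy by a factor of order $\sqrt N$.

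## 4. Conclusions and Open Problems

The empirical free entropy contains a term of order $1/N$ that measures the regularity of the spectrum. This term can change by its full size under a rotation by $N^{-1/2}$, and it then determines the unmixing error.

### 4.1 Open Problem: constants and the critical case

We have not identified a limit for $\sqrt N\mathcal E$ in Theorem 1(a). The complex case $\Phi=2$ is also open.

### 4.2 Open Problem: other source models

Our rate theorems use a Gaussian second source, and all our results are self-adjoint. It would be interesting to treat two randomly rotated separated spectra, and to find the thresholds for rectangular FCA.

## Appendix A. What governs the eigenvalues of $D+uG$?

Constants $c,C$ do not depend on $N$, and $\epsilon>0$ is arbitrarily small. *With overwhelming probability* (wop) means with probability at least $1-N^{-K}$, for every $K$ and large $N$. We use $\|G\|\le3$ wop, the Weyl and Hoffman–Wielandt inequalities, Gaussian concentration and asymptotic freeness; see Anderson, Guionnet and Zeitouni (2010).

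In this appendix $H=D+uG$, where $D$ is deterministic, $\|D\|\le R$ and $0<u\le2$. Its eigenvalues are $\lambda_1<\dots<\lambda_N$ and its spectral distribution is $\mu_H$. Its unit eigenvectors $v_k$ are given independent uniform signs or phases. *Matrix entries always refer to this basis:* $B_{jk}=v_j^*Bv_k$. Put

$$x_{kj}=\lambda_j-\lambda_k,\qquad g_k=x_{k,k+1},\qquad g_*=\min_kg_k,\qquad \alpha_k=\mathbb E[D_{kk}\mid\lambda],$$

$$F=\sum_{k<j}\log x_{kj}=\binom N2\widehat\chi,\qquad F_\eta=\binom N2\widehat\chi_\eta,\qquad b=\nabla_\lambda F .$$

### A.1 Integration by parts

For a vector field $\phi$ on the chamber $\{\lambda_1<\dots<\lambda_N\}$, let $\mathcal D\phi=\operatorname{div}\phi+\beta\langle b,\phi\rangle$. Call $\phi$ *admissible* if it is locally Lipschitz and, for some $1\le p<\beta+1$, both $|\phi|/(1+g_*^{1-p})$ and $|\nabla\phi|/(1+g_*^{-p})$ are bounded by polynomials in $|\lambda|$.

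**Lemma 5.** *For admissible $\phi$ and $k<j$,*

$$\mathbb E\,\mathcal D\phi=\frac{\beta N}{2u^2}\,\mathbb E\langle\lambda-\alpha,\phi\rangle,\tag{2}$$

$$\alpha_j-\alpha_k=\frac N{u^2}\,x_{kj}\,\mathbb E\big[|D_{jk}|^2\mid\lambda\big]\ge0,\tag{3}$$

$$\mathbb E\big[(D_{jj}-D_{kk})^2\mid\lambda\big]\le4\,\mathbb E\big[|D_{jk}|^2\mid\lambda\big]+2R(\alpha_j-\alpha_k).\tag{4}$$

*Proof.* With respect to Lebesgue and Haar measure, the eigenvalues and eigenvectors have density proportional to

$$\exp\Big(\beta F-\frac{\beta N}{4u^2}|\lambda|^2+\frac{\beta N}{2u^2}\sum_k\lambda_kD_{kk}\Big).$$

So $\lambda$ has density $e^{\beta F}q$, where

$$\nabla\log q=\frac{\beta N}{2u^2}(\alpha-\lambda).\tag{5}$$

Integration by parts gives (2). There is no boundary term, because the density vanishes like $g_*^\beta$.

Next rotate $v_j,v_k$ through a real angle. Put $r=\operatorname{Re}D_{jk}$ and $\delta=D_{jj}-D_{kk}$. Their derivatives are $r'=-\delta$ and $\delta'=4r$, and the exponent has derivative $Kr$ with $K=\beta Nx_{kj}/u^2$. By Haar invariance, $\mathbb E[\psi'+Kr\psi\mid\lambda]=0$ for smooth $\psi$.

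The choice $\psi=r$ gives (3), since $\mathbb E[r^2\mid\lambda]=\beta^{-1}\mathbb E[|D_{jk}|^2\mid\lambda]$. The choice $\psi=r\delta$, together with $|\delta|\le2R$, gives (4). ∎

We have $\partial_u\lambda_k=G_{kk}=(\lambda_k-D_{kk})/u$. For the functions $\Psi$ with admissible gradient used below, (2) therefore gives

$$\frac d{du}\mathbb E\Psi(\lambda)=\frac{2u}{\beta N}\,\mathbb E\,\mathcal D\nabla\Psi.\tag{6}$$

For $f$ on $(0,\infty)$, let $\phi^f=\sum_{k<j}f(x_{kj})(e_j-e_k)$. Collecting terms by pairs and triples,

$$\mathcal D\phi^f=2\sum_{k<j}\Big(f'(x_{kj})+\beta\frac{f(x_{kj})}{x_{kj}}\Big)+\beta\sum_{i<j<k}T_f(x_{ij},x_{jk}).\tag{7}$$

Here, with $h(x)=x^2f(x)$,

$$
\begin{aligned}
T_f(a,a')&=\frac{h(a+a')-h(a)-h(a')}{aa'(a+a')}\\
&=\frac{f(a)+f(a')}{a+a'}+\frac{f(a+a')-f(a)}{a'}+\frac{f(a+a')-f(a')}a .
\end{aligned}
$$

The choice $f=1/x$ gives $|b|^2=2\sum_{k<j}x_{kj}^{-2}$ and $\mathcal Db=(\beta-1)|b|^2$. If $f\ge0$ and $\phi^f$ is admissible, then (2) and (3) give

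$$\mathbb E\,\mathcal D\phi^f\le\frac{\beta N}{2u^2}\,\mathbb E\sum_{k<j}x_{kj}f(x_{kj}).\tag{8}$$

### A.2 Counting eigenvalues

**Lemma 6.** *Suppose that $u\ge c$ or that $D$ is separated. Then wop every interval $I$ contains at most $CN|I|+N^\epsilon$ eigenvalues of $H$.*

*Proof.* We use the method of characteristics, as in Huang and Landon (2019) and von Soosten and Warzel (2019). Realize $\lambda$ at time $t=u^2$ of Dyson Brownian motion,

$$d\lambda_k=\sqrt{2/(\beta N)}\,dB_k+N^{-1}b_k\,dr.\tag{9}$$

Let $m_r(z)=N^{-1}\sum_k(\lambda_k(r)-z)^{-1}$ and fix $\eta\in[1/N,1]$. Solve $\dot z_r=-m_r(z_r)$ from a deterministic $z_0$, stopping when $y_r=\operatorname{Im}z_r$ reaches $\eta$. Itô's formula gives

$$d\,m_r(z_r)=d\mathcal M_r+(2/\beta-1)N^{-2}\sum_k(\lambda_k-z_r)^{-3}dr,$$

with $\mathcal M$ a martingale. Since $\dot y=-\operatorname{Im}m$, the drift is at most $-\dot y/(Ny^2)$ in modulus, and the quadratic variation grows at rate at most $-2\dot y/(N^2y^3)$. Hence, wop,

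$$|m_r(z_r)-m_0(z_0)|\le\theta:=N^\epsilon/(N\eta)$$

up to the stopping time. This holds simultaneously on a grid of mesh $N^{-10}$ in $\{|z_0|\le CN,\ y_0>\eta\}$.

For separated $D$ we have $\operatorname{Im}m_0(z_0)\le C$. For general $D$, a trajectory that survives to time $t$ satisfies $y_0\ge t(\operatorname{Im}m_0(z_0)-\theta)$. Since $\operatorname{Im}m_0(z_0)\le1/y_0$, this gives $\operatorname{Im}m_0(z_0)\le\theta+1/u$.

Now flow backward from $E+2i\eta$, where $|E|\le C$, and choose a grid point nearest to the initial point. For two trajectories, $|z_r-\tilde z_r|\sqrt{y_r\tilde y_r}$ is nonincreasing, because

$$\frac{|m(z)-m(\tilde z)|}{|z-\tilde z|}\le\frac12\Big(\frac{\operatorname{Im}m(z)}y+\frac{\operatorname{Im}m(\tilde z)}{\tilde y}\Big).$$

The two trajectories thus stay within $CN^{-8}$, and $\operatorname{Im}m_t(E+2i\eta)\le C+2\theta$. Taking dyadic values of $\eta$ proves the lemma. ∎

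### A.3 Level repulsion

**Lemma 7.**

*(a) For $1<p<\beta+1$, $\ \mathbb Eg_k^{-p}\le(CN^2/u^2)^p$.*

*(b) For $1<p<2$, $\ \mathbb E|b|^p\le CN^3/u^2$.*

*(c) Under the hypothesis of Lemma 6,*

$$\mathbb E\sum_{k<j}x_{kj}^{-1}\mathbf 1\{x_{kj}\le1/(2N)\}\le N^{2+\epsilon}\Big(1+\frac1{Nu^2}\Big).$$

*Proof.* (a) Put $e=N^{-1}\sum_{i\le k<j}(e_j-e_i)$. Then $\partial_eg_k=1$, $\langle b,e\rangle\ge1/g_k$, $\langle\alpha,e\rangle\ge0$ and $\langle\lambda,e\rangle\le N\|H\|$. Applying (2) to $g_k^{1-p}e$ gives

$$(\beta+1-p)\,\mathbb Eg_k^{-p}\le\frac{\beta N^2}{2u^2}\,\mathbb E\big[g_k^{1-p}\|H\|\big].$$

Now use Hölder's inequality.

(b) For $f=x^{1-p}$, the function $h$ is superadditive, so $T_f\ge0$. Then (7) and (8) give $\mathbb E\sum x_{kj}^{-p}\le CN^3/u^2$. Also $|b|^p\le2\sum x_{kj}^{-p}$.

(c) Take $f=(1-Nx)_+$. The second formula for $T_f$ gives

$$T_f(a,a')\ge-\mathbf 1_{\{a<1/N\}}\min(N,1/a')-\mathbf 1_{\{a'<1/N\}}\min(N,1/a).$$

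By Lemma 6, wop at most $N^{1+\epsilon}$ pairs lie within distance $1/N$, and the negative terms of (7) total at most $N^{2+3\epsilon}$ in size. These terms are always polynomially bounded, so the exceptional event is negligible. The right side of (8) is at most $CN^{1+\epsilon}/u^2$. The positive terms $f(x_{kj})/x_{kj}$ give the claim, after renaming $\epsilon$. ∎

**Lemma 8.** *In the models of Theorems 1, 3 and 4, wop the bound of Lemma 6 holds for $X(w)$ at all unit vectors $w$. If $s\le\beta+1$, there is $C_1$ such that whp $g_*(X(w))\ge N^{-C_1}$ at all unit vectors $w$.*

*Proof.* Each $X(w)$ has the form $D(w)+u(w)G(w)$, where $u(w)\ge c$ or $D(w)$ is separated. Its eigenvalues are wop $C$-Lipschitz in $w$, so the first claim follows from a net.

The case $u(w)\le N^{-2}$ occurs only in Theorem 1, where Weyl's inequality bounds the gaps. Cover the remaining $w$ by a $\delta$-net of size $C\delta^{-\beta}$. By Lemma 7(a) with $p=\beta+\frac12$, the probability of a gap below $C\delta$ on the net is at most $C\delta^{-\beta}N(CN^6\delta)^{\beta+1/2}$. Take $\delta=N^{-C_1}$ with $C_1$ large. ∎

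Letting $\delta\to0$ at fixed $N$ shows also that, almost surely, the pencils $D+uG$ ($u\ne0$) and $G+vB$ have simple spectrum at all real parameters. We may therefore differentiate $F$ along them. Lemma 7(b) justifies taking expectations.

## Appendix B. The objective function

### B.1 Uniform convergence

**Proposition 9.** *In the models of Theorems 1, 3 and 4, the truncated estimator of Theorem 4(c) is consistent. If $s\le\beta+1$, so is (1).*

*Proof.* The sources converge jointly, in probability, to free variables $x_i$. Write $x(w)=\sum_iw_ix_i$. All estimates below are uniform in $1/2\le|w|\le2$.

For fixed $\eta$, weak convergence and equicontinuity give $\widehat\chi_\eta(X(w))\to\chi_\eta(x(w))$. By Lemma 8, wop

$$0\le\widehat\chi_\eta-\widehat\chi_{\eta_N}\le C\int_{\eta_N}^\eta(r+N^{\epsilon-1})\frac{dr}r\le C\eta+o(1).$$

The same lemma shows that $x(w)$ has a density bounded by $C$, so $0\le\chi_\eta-\chi\le C\eta$. Hence $\chi(x(w))$ is finite and continuous, and it is the uniform limit in probability of $\widehat\chi_{\eta_N}(X(w))$.

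Adding a free semicircular element does not change cumulants of order above two, so at most one $x_i$ is semicircular. Since $\mathbf C\to I$, consistency follows from (WN).

If $s\le\beta+1$, Lemma 8 shows that whp $\widehat\chi=\widehat\chi_{\eta_N}$ throughout, for $\eta_N=N^{-C_1-1}$. ∎

### B.2 Near a separated signal

In this subsection $D$ is a separated signal. Put

$$P(u)=F(D+uG),\qquad M(u)=\mathbb EP(u)-P(0).$$

The function $M$ is even.

**Proposition 10 (Fluctuations).** *$M$ is continuous at $0$, and whp, for all $|u|\le1$,*

$$|P(u)-\mathbb EP(u)|\le N^\epsilon(1+N|u|)+N^{-1/30}N^2u^2 .$$

*Proof.* Let $N^{-5/4}\le\eta\le C/N$ and $V_\eta=\sum_{k<j}(2-x_{kj}/\eta)_+$. Put $\ell=\lceil N^{\epsilon/4}\rceil$. By Lemma 6, $\lambda$ lies wop in the convex set

$$\{\lambda_1\le\dots\le\lambda_N:\ \lambda_{k+\ell}-\lambda_k\ge1/N\text{ for all }k\}.$$

On this set, each partial derivative of $F_\eta$ and of $V_\eta$ is at most $C\ell\eta^{-1}\log N$ in size. Extend both functions from this set with the same Euclidean Lipschitz constants. This changes their means by $o(1)$. Gaussian concentration, the Hoffman–Wielandt inequality and a polynomially fine net in $u$ then give, wop, for all $|u|\le1$,

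$$|F_\eta-\mathbb EF_\eta|+|V_\eta-\mathbb EV_\eta|\le1+N^\epsilon|u|/\eta.\tag{10}$$

*The range $|u|\le N^{-11/20}$.* Take $\eta=\kappa/(3N)$. Run (9) until time $u^2$ or until a gap falls to $\kappa/(2N)$. Until then $|b_k|\le CN\log N$, so wop each eigenvalue moves by at most

$$Cu^2\log N+|u|N^{\epsilon-1/2}=o(1/N).$$

A net now shows that wop $F=F_\eta$ throughout this range.

By Lemma 7(a), $\|F-F_\eta\|_{L^2}\le CN^2\log(N/|u|)$. For $|u|\le N^{-2}$, the event $F\ne F_\eta$ requires $\|G\|\ge c/(N|u|)$, which has probability at most $e^{-c/(Nu^2)}$. Therefore $\mathbb E|F-F_\eta|=o(1)$ uniformly in the range, and it tends to zero with $u$ at fixed $N$. This proves continuity, and (10) gives the bound.

*The range $N^{-11/20}\le|u|\le1$.* Take $\eta=N^{-5/4}$. Both $F_\eta-F$ and $V_\eta$ are at most $\eta\sum x_{kj}^{-1}\mathbf 1\{x_{kj}\le2\eta\}$. By Lemma 7(c), their means are at most $N^{17/20+\epsilon}$. By Lemma 8, whp $0\le F_\eta-F\le CV_\eta\log N$ for all such $u$. Hence (10) gives

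$$|P-\mathbb EP|\le N^{2\epsilon}\big(N^{17/20}+N^{5/4}|u|\big)\le N^{2\epsilon}\big(N^{-1/20}+N^{-1/5}\big)N^2u^2 .$$

This is the required bound when $\epsilon$ is small. ∎

**Proposition 11 (The mean).** *We have $M\ge0$, and for $|u|\le N^{-1/2}$,*

$$M(u)\le\frac{N^2u^2}4\Big[\Big(1-\frac1\beta\Big)J_N+C\sqrt N|u|\Big].\tag{11}$$

*For each $0<\Phi'<\Phi(\mu)$ there is $u_0>0$ such that, for large $N$ and $|u|\le u_0$,*

$$M(u)\ge\tfrac14\Phi'N^2u^2-CN,\tag{12}$$

$$M(u)\ge\tfrac18\Phi'N^2u^2\qquad\text{if }\beta=2.\tag{13}$$

*Proof.* Take $u>0$.

*Positivity.* We have $M'=u^{-1}\mathbb E\langle\lambda-\alpha,b\rangle$. For $f=x^{1-p}$ with $1<p<2$, formula (7) is nonnegative. So $\mathbb E\langle\lambda-\alpha,\phi^f\rangle\ge0$ by (2). Dominated convergence as $p\uparrow2$ gives $M'\ge0$.

*Lower bounds.* Use (3) and the relation $D_{jk}=-uG_{jk}$ for $j\neq k$. They give

$$\langle\lambda-\alpha,b\rangle=\binom N2-\sum_{k<j}\frac{\alpha_j-\alpha_k}{x_{kj}}=\frac N2\,\mathbb E\Big[N-1-\operatorname{Tr}G^2+\sum_kG_{kk}^2\ \Big|\ \lambda\Big].\tag{14}$$

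Since $\mathbb E\operatorname{Tr}G^2=N-1+2/\beta$, we obtain the exact identity

$$M'(u)=\frac N{2u}\Big(\mathbb E\sum_kG_{kk}^2-\frac2\beta\Big).\tag{15}$$

For $f\in C_c^\infty(\mathbb R)$,

$$\sum_kG_{kk}^2\ge2u\operatorname{Tr}Gf(H)-u^2\operatorname{Tr}f(H)^2.\tag{16}$$

By (2) with $\phi_k=f(\lambda_k)$, the right side has mean $Nu^2\,\mathbb E\Phi_f(\mu_H)+O(u^2)$.

Choose $f$ and $\Phi''$ with $\Phi'<\Phi''<\Phi_f(\mu)$. Weyl's inequality gives $\Phi_f(\mu_H)=\Phi_f(\mu_D)+O(u\|G\|)$. So for $u\le u_0$ and large $N$,

$$M'(u)\ge\tfrac12\Phi''N^2u-N/u .$$

Integrate from $N^{-1/2}$ and use $M\ge0$. The loss $N\log(\sqrt Nu)$ is at most $\frac14(\Phi''-\Phi')N^2u^2+CN$, which proves (12). For $u\le N^{-1/2}$, positivity alone suffices.

If $\beta=2$, then $b$ is admissible and (6) gives $M'=(u/N)\mathbb E|b|^2$. Then (13) follows from

$$|b|^2\ge N\sum_kb_kf(\lambda_k)-\frac{N^2}4\sum_kf(\lambda_k)^2=\frac{N^3}4\Phi_f(\mu_H)+O(N^2).$$

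*Upper bound.* Let $d=(d_k)$, so that $|b(d)|^2=N^3J_N/4\le CN^3$. Since $F$ is concave on the chamber, $\langle b(\lambda)-b(d),\lambda-d\rangle\le0$. With $t=u^2$, formula (6) yields

$$\frac d{dt}\mathbb E|\lambda-d|^2\le2+\frac2N|b(d)|\,\mathbb E|\lambda-d|\le C+N\,\mathbb E|\lambda-d|^2 .$$

Put $y_k=N|\lambda_k-d_k|/\kappa$. For $u\le N^{-1/2}$, Gronwall's inequality gives $\mathbb E\sum y_k^2\le CN^2u^2$, and hence

$$\mathbb E\sum_k(y_k+y_k^2)\le CN^{3/2}u.\tag{17}$$

Set $\eta=\kappa/(2N)$. Define $\widetilde F$ from $F$ by replacing $\log x$, for $x<\eta$, with $\log\eta+(x^2/\eta^2-1)/2$. Then $\widetilde F\ge F$ and $\widetilde F(d)=F(d)$. Also $\nabla\widetilde F=\phi^f$ with $f(x)=x/\max(x,\eta)^2$.

Call a pair *close* if its distance is below $\eta$. The term $T_f$ vanishes on triples without a close pair. In general, $h'(x)\le3\min(1,x^2/\eta^2)$ gives $T_f(a,a')\le6\max(a+a',\eta)^{-2}$. So (7) implies

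$$\mathcal D\nabla\widetilde F\le2(\beta-1)\sum_{k<j}\max(x_{kj},\eta)^{-2}+C\sum_{\{k,j\}\text{ close}}\ \sum_{i=1}^N\max(|\lambda_i-\lambda_k|,\eta)^{-2},$$

where each close pair is labeled so that $y_k\ge y_j$.

Consider the first sum. If $y_j+y_k\le|j-k|/2$, the summand differs from $(d_j-d_k)^{-2}$ by at most $CN^2(y_j+y_k)/|j-k|^3$. There are at most $8\sum y_k$ other pairs, and each contributes at most $CN^2$.

Consider the second sum. A close pair has $y_k\ge|j-k|/4\ge1/4$, so $k$ has at most $8y_k$ partners. Indices with $|i-k|\ge4\max(y_i,y_k)$ satisfy $|\lambda_i-\lambda_k|\ge\kappa|i-k|/(2N)$ and contribute at most $CN^2$ in total. Every other index contributes at most $CN^2$. The second sum is therefore bounded by

$$CN^2\sum_{k:\,y_k\ge1/4}y_k\Big(1+\#\{i:|i-k|<4\max(y_i,y_k)\}\Big)\le CN^2\sum_ky_k^2 .$$

In the last step, each pair $(i,k)$ is charged to the index with the larger $y$. Altogether,

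$$\mathcal D\nabla\widetilde F\le(\beta-1)|b(d)|^2+CN^2\sum_k(y_k+y_k^2).$$

Insert (17) and integrate (6) to obtain (11). ∎

### B.3 Near the Gaussian source

**Proposition 12.** *Let $B$ be deterministic with $\|B\|\le R$, and let $Q(v)=F(G+vB)$. There is $v_0=v_0(R)>0$ such that whp, for all $|v|\le v_0$,*

$$\big|Q(v)-Q(0)-\tfrac14N^2v^2\operatorname{var}B\big|\le CN^2|v|^3+N^\epsilon(1+N|v|).$$

*Here $\operatorname{var}B=\operatorname{tr}B^2-(\operatorname{tr}B)^2$, and the statement is uniform in $B$.*

*Proof.* We may assume $\operatorname{tr}B=0$. We have $Q'=\sum_kb_kB_{kk}$. Condition on the eigenvalues of $H=G+vB$, on the event $\|H\|\le4$.

The eigenvector matrix has density proportional to $\exp(\frac{\beta Nv}2\sum\lambda_kB_{kk})$. Diagonal entries do not depend on phases, so we may work on $SO(N)$ or $SU(N)$. In the Hilbert–Schmidt metric, these groups have Ricci curvature at least $(N-2)/4$. The Hessian of the exponent has norm at most $CN|v|$.

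For small $v_0$, the Bakry–Émery criterion (Anderson et al., 2010, Section 4.4) thus gives a Poincaré inequality with constant $C/N$. In particular,

$$\operatorname{Var}\Big(\sum_ka_kB_{kk}\ \Big|\ \lambda\Big)\le C|a|^2/N\qquad(a\in\mathbb R^N).\tag{18}$$

Put $\bar B_k=\mathbb E[B_{kk}\mid\lambda]$. By (3), $\bar B_j-\bar B_k=Nv\,x_{kj}\,\mathbb E[|B_{jk}|^2\mid\lambda]$. Since $\sum\bar B_k=0$,

$$2N\sum_k\bar B_k^2=\sum_{j,k}(\bar B_j-\bar B_k)^2\le C\sum_{j,k}|\bar B_j-\bar B_k|\le CN^2|v|.$$

Using (3) and (18) again,

$$\mathbb E[Q'\mid\lambda]=\frac{Nv}2\Big(\operatorname{Tr}B^2-\sum_k\mathbb E[B_{kk}^2\mid\lambda]\Big)=\frac{N^2v}2\operatorname{var}B+O(N^2v^2+N|v|).$$

Let $\zeta(v)=(Q'-\mathbb E[Q'\mid\lambda])\mathbf 1\{\|H\|\le4\}$. By (18) and Lemma 7(b) with $p$ near $2$, we have $\mathbb E|\zeta|\le CN^{-1/2}\mathbb E|b|\le N^{1+\epsilon/2}$. By Markov's inequality, whp

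$$\int_{-v_0}^{v_0}\frac{|\zeta(v)|}{|v|+1/N}\,dv\le N^{1+\epsilon}.$$

Hence $|\int_0^v\zeta|\le N^\epsilon(1+N|v|)$ for all $|v|\le v_0$. Finally, wop $\|H\|\le4$ for all these $v$, so integrating $Q'$ completes the proof. ∎

## Appendix C. Proofs of the main results

### C.1 Proof of Theorem 1

We first make a reduction that also applies to Theorem 3. By Proposition 9, the outputs at any minimizer are, up to order and sign, the standardizations of $X_1+uX_2$ and $X_2+vX_1$, with $u,v\to0$ in probability. The outputs are uncorrelated, so

$$c_{12}(1+uv)+vc_{11}+uc_{22}=0.\tag{19}$$

Whp $\mathbf C=I+O(N^{-1+\epsilon})$. Thus every small $u$ is feasible, with $v=-u+O(N^{-1+\epsilon})$. The error satisfies

$$\mathcal E^2=\frac{u^2}{1+u^2}+\frac{v^2}{1+v^2}.$$

Given $X_1$, the variable $c_{12}$ is centered Gaussian with variance $2c_{11}/(\beta N^2)$. So (19) shows that $\mathcal E\ge N^{-1-\epsilon}$ whp.

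Standardizing a matrix $X$ subtracts $\frac12\binom N2\log\operatorname{var}X$ from $F$. For the first output,

$$\tfrac12\tbinom N2\log\big(\operatorname{var}(X_1+uX_2)/c_{11}\big)=\tfrac14N^2u^2+O(N^2u^4+N^{1+\epsilon}|u|).$$

For the second output, the corresponding term cancels the main term of Proposition 12, applied conditionally on $B=X_1$. Write $P(u)=F(X_1+uG)$. Then whp, uniformly for small $u$,

$$\tbinom N2L=\text{const}+P(u)-P(0)-\tfrac14N^2u^2+O\big(N^2|u|^3+N^\epsilon(1+N|u|)\big),\tag{20}$$

where the constant is random but does not depend on $u$.

Now take $X_1=D$. Apply Proposition 10 and the inequality $N^{1+\epsilon}|u|\le N^{-\epsilon}N^2u^2+N^{3\epsilon}$. After renaming $\epsilon$, the function being minimized is

$$K(u)=M(u)-\tfrac14N^2u^2+e(u),\qquad|e(u)|\le(o(1)+C|u|)N^2u^2+N^\epsilon .$$

Let $\hat u$ be a minimizer. We may assume $|\hat u|\le u_0$, with $u_0$ as small as we wish.

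**Proof of (a).** The hypothesis says that $(1-1/\beta)\limsup J_N<1$. By (11), there are constants $\tau,c_1>0$ with $K(\tau/\sqrt N)\le-c_1N$. Hence $K(\hat u)\le-c_1N$.

Since $M\ge0$, we have $K(u)\ge-N^2u^2-N^\epsilon$. This forces $|\hat u|\ge cN^{-1/2}$.

By (12) with $\Phi'>1$, we have $K(u)\ge cN^2u^2-CN$. This forces $|\hat u|\le CN^{-1/2}$.

**Proof of (b).** By (13) with $\Phi'>2$, we have $K(u)\ge cN^2u^2-N^\epsilon$. Since $K(0)\le N^\epsilon$, it follows that $|\hat u|\le N^{-1+\epsilon}$. ∎

### C.2 Proof of Corollary 2

Let $\rho$ be the density of $\mu$, and let $q_k$ be the quantiles. Their gaps are at least $1/(N\|\rho\|_\infty)$. Standardization is an affine map tending to the identity, so $D$ is a separated signal.

The interval $I=[q_k,q_{k+m}]$ has mass $m/N$. Hölder's inequality gives $|I|^{-2}\le(N/m)^3\int_I\rho^3$. For fixed $m$, almost every point lies in at most $m$ such intervals. Therefore

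$$\limsup J_N\le8\sum_{m\ge1}m^{-2}\int\rho^3=\Phi(\mu).$$

Now apply Theorem 1. ∎

### C.3 Proof of Theorem 3

Absorb the factor $\sqrt{1-\sigma^2}$ into $D$. For $u>0$, put

$$r=\sqrt{\sigma^2+u^2},\qquad\widehat G=(\sigma G'+uG)/r,\qquad G^\perp=(\sigma G-uG')/r .$$

Then $H=X_1+uG=D+r\widehat G$ is independent of $G^\perp$. With $\xi_k=\alpha_k-D_{kk}$,

$$P'(u)=\frac u{r^2}\langle b,\lambda-\alpha\rangle+\frac u{r^2}\langle b,\xi\rangle+\frac\sigma r\sum_kb_kG^\perp_{kk}.\tag{21}$$

The last term has $L^1$ norm at most $CN^{-1/2}\mathbb E|b|\le N^{1+\epsilon}$.

*The first term.* The limiting law $\nu$ of $X_1$ is not semicircular, so we can choose $f$ and $\Phi'$ with $1<\Phi'<\Phi_f(\nu)$. By (14) and (16), $\langle b,\lambda-\alpha\rangle\ge\frac N2\mathbb E[\Xi\mid\lambda]$, where

$$\Xi=N-1-\operatorname{Tr}\widehat G^2+2r\operatorname{Tr}\widehat Gf(H)-r^2\operatorname{Tr}f(H)^2 .$$

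For small $u$ and large $N$, we have $\mathbb E\Xi\ge Nr^2\Phi'$. A Lipschitz function acts on self-adjoint matrices with the same Lipschitz constant in Hilbert–Schmidt norm. So the Gaussian Poincaré inequality gives $\operatorname{Var}\Xi\le C$, and

$$\mathbb E\big(\tfrac12N^2r^2\Phi'-\langle b,\lambda-\alpha\rangle\big)_+\le CN .$$

*The second term.* We claim that $\mathbb E|\xi|^2\le CN^{2/3}$. Let $\eta=N^{-1/3}$ and use the partition of unity $f_i(x)=(1-|x/\eta-i|)_+$. Wop only a fixed set of $O(1/\eta)$ indices $i$ meets the spectrum. Put

$$n_i=\operatorname{Tr}f_i(H),\qquad S_i=\operatorname{Tr}Df_i(H).$$

Ignore indices with $n_i=0$, and let $a_i$ be the point of $[-R,R]$ nearest to $(\mathbb ES_i)/n_i$. Then

$$\sum_kf_i(\lambda_k)(D_{kk}-a_i)^2\le\frac1{2n_i}\sum_{j,k}f_i(\lambda_j)f_i(\lambda_k)(D_{jj}-D_{kk})^2+2R|S_i-\mathbb ES_i|.$$

The Poincaré inequality gives $\mathbb E|S_i-\mathbb ES_i|\le C/\eta$. By (4), the first term on the right has conditional mean at most $C+Cn_i\omega_i$, where $\omega_i$ is the oscillation of $\alpha_k$ over $\{k:f_i(\lambda_k)>0\}$. Since $\alpha$ is monotone, $\sum\omega_i\le4R$. By Lemma 6, wop $n_i\le CN\eta$.

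Now $\sum_if_i(\lambda_k)a_i$ is a $\lambda$-measurable predictor of $D_{kk}$, and $\alpha_k$ is the best one. Convexity therefore gives

$$\mathbb E|\xi|^2\le C(\eta^{-2}+\eta^{-1}+N\eta)\le CN^{2/3}.$$

We also have $|\xi|\le2R\sqrt N$. Hölder's inequality and Lemma 7(b), with $p$ near $2$, then give $\mathbb E|\langle b,\xi\rangle|\le N^{11/6+\epsilon}$.

*Conclusion.* By (21),

$$\mathbb E\big(\tfrac12\Phi'N^2u-P'(u)\big)_+\le CN^\epsilon(N+N^{11/6}u).$$

Divide by $(u+1/N)(N+N^{11/6}u)$, integrate, and apply Markov's inequality as in Proposition 12. Negative $u$ is handled by symmetry. Whp, for all small $u$,

$$P(u)-P(0)\ge\tfrac14\Phi'N^2u^2-N^{2\epsilon}\big(1+N|u|+N^{11/6}u^2\big).$$

Since $\Phi'>1$, inserting this in (20) and comparing with $u=0$ gives $|\hat u|\le N^{-1+C\epsilon}$. The lower bound on $\mathcal E$ was proved after (19). ∎

### C.4 Proof of Theorem 4

Parts (a) and (c) are contained in Proposition 9. For (b) we prove the following.

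**Proposition 13.** *Let $s\ge\beta+2$ and fix a unit vector $w$. Whp there is $w'$ with*

$$|w'-w|\le N^{-1/2-1/(\beta+1)+3\epsilon}$$

*such that $X(w')$ has a repeated eigenvalue.*

This implies (b). Given $O\in O(s)$, apply the proposition to $w=o_1$. Since $\mathbf C\to I$, the vector $\mathbf C^{1/2}w'/|\mathbf C^{1/2}w'|$ is the first column of some $O'\in O(s)$ with $\|O'-O\|\to0$. Then $L(O')=-\infty$. Apply this to each point of a fixed finite net of $O(s)$, and let the mesh tend to zero.

*Proof of Proposition 13.* Put $n=\beta+1$ and assume $\epsilon<1/30$. Choose orthonormal $w_1,\dots,w_n\perp w$. Set $H=X(w)=D+\sigma G$ and $B^{(l)}=X(w_l)$. The Gaussian parts of the $B^{(l)}$ are independent of each other and of $H$. We find a very small isolated gap of $H$ and close it using the $B^{(l)}$.

*Step 1: matrix entries in the bulk.* Let $\mathsf M(z)$ be the solution with positive imaginary part of

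$$\mathsf M=(D-z-\sigma^2\operatorname{tr}\mathsf M)^{-1}.$$

On the real axis, $\varrho=\pi^{-1}\operatorname{Im}\operatorname{tr}\mathsf M$ is a continuous probability density supported in $[-C,C]$. Let $\gamma_i$ be its $i/N$ quantiles. Theorem 2.7 of Cipolloni, Erdős, Henheik and Kolupaiev (2023) states that, for bounded deterministic $B$, wop

$$\Big|B_{ij}-\delta_{ij}\frac{\operatorname{tr}(B\operatorname{Im}\mathsf M(\gamma_i))}{\operatorname{tr}\operatorname{Im}\mathsf M(\gamma_i)}\Big|\le N^{-1/2+\epsilon}\qquad\text{whenever }\varrho(\gamma_i),\varrho(\gamma_j)\ge c .$$

Where $\varrho\ge c$, we have $\|\mathsf M\|\le C$ and $\sigma^2\operatorname{tr}\mathsf M\mathsf M^*=1$. Consequently

$$\operatorname{Re}(1-\sigma^2\operatorname{tr}\mathsf M^2)=2\sigma^2\operatorname{tr}(\operatorname{Im}\mathsf M)^2\ge c',$$

and $\mathsf M'=\mathsf M^2/(1-\sigma^2\operatorname{tr}\mathsf M^2)$ is bounded there. Since $\max\varrho$ is bounded below, $\varrho\ge c$ on some interval of length $c'$.

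So there is a deterministic set $\mathcal I$ of at least $cN$ consecutive indices such that wop, for distinct $i,j\in\mathcal I$,

$$|B^{(l)}_{ij}|\le N^{-1/2+\epsilon},\qquad|B^{(l)}_{ii}-B^{(l)}_{jj}|\le N^{-1/2+\epsilon}+C|i-j|/N.\tag{22}$$

The Gaussian part of $B^{(l)}$ obeys these bounds by independence.

*Step 2: a small isolated gap.* Consider the multiples of $3$ in the middle third of $\mathcal I$. Call such an index $k$ *ready* if $g_k\le K/N$ and the midpoint of $[\lambda_k,\lambda_{k+1}]$ is at least $N^{-1-\epsilon}$ from all other eigenvalues.

On the event $\|H\|\le C$, at most $2CN/K$ gaps exceed $K/N$. By Lemma 7(c), whp only $o(N)$ gaps are below $N^{-1-\epsilon}$. So for a large constant $K$, whp at least $cN$ indices are ready.

Put $\delta=N^{-1/n+\epsilon}$, and call a ready index *tight* if $g_k\le\delta K/N$. Let $\Omega$ be the event that $\|H\|\le C$, at least $cN$ indices are ready, and none is tight. Let $\Omega_k=\Omega\cap\{k\text{ ready}\}$.

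Let $\Theta_k$ contract $\lambda_k,\lambda_{k+1}$ about their midpoint by the factor $\delta$. Its Jacobian is $\delta$. It multiplies $g_k^\beta$ by $\delta^\beta$ and increases each product $|\lambda_i-\lambda_k||\lambda_i-\lambda_{k+1}|$. By (5), it changes $q$ by a bounded factor on $\Omega_k$. Thus

$$\mathbb P(\Theta_k\Omega_k)\ge c\,\delta^n\,\mathbb P(\Omega_k).$$

On $\Theta_k\Omega_k$, the only tight index is $k$. These sets are therefore disjoint, and summing gives $1\ge cN\delta^n\,\mathbb P(\Omega)$. Hence $\mathbb P(\Omega)\to0$, and whp a tight index exists.

Let $k$ be the first tight index, which is a function of $H$. Let $m$ be its midpoint and $g=g_k\le KN^{-1-1/n+\epsilon}$.

*Step 3: reduction to a $2\times2$ block.* Put $\widetilde B^{(l)}=B^{(l)}-B^{(l)}_{kk}I$. Let $S$ equal $|H-m|^{-1/2}$ on the orthogonal complement of $v_k,v_{k+1}$, and zero on their span.

Isolation and Lemma 6 give $|\lambda_i-m|^{-1}\le CN^{1+2\epsilon}/|i-k|$ for $i\ne k,k+1$. They also give $|\lambda_i-m|\ge c$ for $i\notin\mathcal I$. In particular, $\operatorname{Tr}S^2\le N^{1+3\epsilon}$ and $\|S\|^2\le N^{1+\epsilon}$. Use (22) inside $\mathcal I$ and the bound $\|\widetilde B^{(l)}\|\le C$ for the other blocks. This yields

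$$\|S\widetilde B^{(l)}S\|\le CN^{1/2+4\epsilon},\qquad|S\widetilde B^{(l)}v_k|^2+|S\widetilde B^{(l)}v_{k+1}|^2\le CN^{5\epsilon}.$$

For $(a,z)\in\mathbb R^n\times\mathbb R$, consider the matrix $H-m-z+\sum_la_l\widetilde B^{(l)}$. Suppose that

$$|a|N^{1/2+4\epsilon}+|z|N^{1+\epsilon}=o(1).\tag{23}$$

Then its block on the complement of $v_k,v_{k+1}$ is invertible by a Neumann series. The Schur complement on their span is

$$\operatorname{diag}(-g/2,g/2)+\Lambda(a,z)-\mathcal R(a,z).$$

Here $\Lambda(a,z)$ is the $2\times2$ block of $\sum_la_l\widetilde B^{(l)}-z$. The remainder $\mathcal R$ is continuous and self-adjoint, with $\|\mathcal R\|\le CN^{5\epsilon}|a|^2$.

*Step 4: closing the gap.* The space of self-adjoint $2\times2$ matrices has real dimension $n+1$. Given $H$, the traceless part of $\Lambda$ is an $n\times n$ matrix with independent Gaussian entries of variance $\sigma^2/(\beta N)$ and arbitrary means.

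Each column lies within distance $t/\sqrt N$ of the span of the others with probability $O(t)$. So whp the least singular value is at least $N^{-1/2-\epsilon}$, and $\Lambda$ is invertible. By (22), for $\|T\|\le g$ the point $(a,z)=\Lambda^{-1}T$ satisfies

$$|a|\le CgN^{1/2+\epsilon},\qquad|z|\le CgN^{2\epsilon}.$$

Since $gN^{1+7\epsilon}\to0$, condition (23) holds and $\|\mathcal R\|\le Cg^2N^{1+7\epsilon}\le g/2$. The continuous map

$$T\longmapsto\mathcal R(\Lambda^{-1}T)-\operatorname{diag}(-g/2,g/2)$$

therefore sends the ball $\|T\|\le g$ into itself. By Brouwer's theorem it has a fixed point.

At that point the Schur complement vanishes, so the full matrix has a two-dimensional kernel. Thus $X(w+\sum_la_lw_l)$ has a repeated eigenvalue, and $|a|\le CN^{-1/2-1/n+2\epsilon}$. ∎

## References

- G. Anderson, A. Guionnet and O. Zeitouni. *An Introduction to Random Matrices.* Cambridge University Press, 2010.
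- P. Breiding, K. Kozhasov and A. Lerario. On the geometry of the set of symmetric matrices with repeated eigenvalues. *Arnold Math. J.* 4, 2018.
- D. Chafaï, B. Dadoun and P. Youssef. Monotonicity of the logarithmic energy for random matrices. arXiv:2212.06090, 2022.
- G. Cipolloni, L. Erdős, J. Henheik and O. Kolupaiev. Gaussian fluctuations in the equipartition principle for Wigner matrices. *Forum Math. Sigma* 11, 2023. arXiv:2301.05181.
- J. Garza-Vargas, N. Srivastava and Z. Stier. Finite free information inequalities. arXiv:2602.15822, 2026.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 2005.
- J. Huang and B. Landon. Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general β and potentials. *Probab. Theory Related Fields* 175, 2019.
- K. Johansson. Determinantal processes with number variance saturation. *Comm. Math. Phys.* 252, 2004.
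- J. Mingo and R. Speicher. *Free Probability and Random Matrices.* Springer, 2017.
- L. C. G. Rogers and Z. Shi. Interacting Brownian particles and the Wigner law. *Probab. Theory Related Fields* 95, 1993.
- B. Shapiro. Level crossings in random matrices III. arXiv:2604.25785, 2026.
- D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory, I and V. *Comm. Math. Phys.* 155, 1993; *Invent. Math.* 132, 1998.
- J. von Neumann and E. Wigner. Über das Verhalten von Eigenwerten bei adiabatischen Prozessen. *Phys. Z.* 30, 1929.
- P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. *Electron. Commun. Probab.* 24, 2019.
- H. Wu and R. R. Nadakuditi. Free component analysis: theory, algorithms & applications. arXiv:1905.01713, 2019.
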